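\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\qed}{\hfill$\square$\par\medskip}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{The stability of barycentric interpolation in Sobolev norms at arbitrary nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every $k\ge1$ and arbitrary real nodes $x_0<\dots<x_n$, $n\ge k$, we give explicit complex weights for which the barycentric interpolant has no real poles and minimizes the $L^p$ norm of the $k$-th derivative among all interpolants, $1<p<\infty$, up to a factor that depends only on $k$ and $p$. This interpolant can be evaluated in a backward stable way. No choice of real weights achieves such a bound for all nodes, and no weights at all achieve it for $p=\infty$. We also prove, with no condition on the spacing of the nodes, the convergence rates conjectured by Berrut, Floater and Klein for the derivatives of the Floater--Hormann interpolants.
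\end{abstract}

\section{Introduction}

In 1988, Jean-Paul Berrut \cite{BERRUT} found that the {\it barycentric formula}
\begin{equation}\label{bary}
r(t):=\sum_{j=0}^n\frac{w_jf_j}{t-x_j}\bigg/\sum_{j=0}^n\frac{w_j}{t-x_j}
\end{equation}
with $w_j=(-1)^j$ has no real poles, wherever the nodes $a=x_0<\dots<x_n=b$ are. For any nonzero weights, \eqref{bary} is a rational function of degree at most $n$ that interpolates the values $f_j=f(x_j)$. Floater and Hormann \cite{FH} extended Berrut's choice to a family indexed by an integer $d\ge0$. With $\ell_i(t):=(t-x_i)\cdots(t-x_{i+d})$ and $P_i$ the polynomial of degree at most $d$ that interpolates $f$ at $x_i,\dots,x_{i+d}$, they took $c_i=(-1)^i$ in
\begin{equation}\label{blend}
r(t)=\sum_{i=0}^{n-d}\frac{c_iP_i(t)}{\ell_i(t)}\bigg/\sum_{i=0}^{n-d}\frac{c_i}{\ell_i(t)} .
\end{equation}
For $d\ge1$ and $f\in C^{d+2}$ they proved that $f-r=O(h^{d+1})$, where $h$ is the largest gap between consecutive nodes.

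Applications to differential equations involve the derivatives of $r$, and here the theory depends on the spacing of the nodes. Berrut, Floater and Klein \cite{BFK} conjectured that
\begin{equation}\label{conj}
\|(f-r)^{(l)}\|_\infty=O(h^{d+1-l})\qquad\text{for }1\le l\le d .
\end{equation}
They proved this for $l=1,2$, in part under a bound on the ratios of adjacent gaps. Klein and Berrut \cite{KB} treated higher derivatives at equispaced and quasi-equispaced nodes. The most general result we know is due to Cirillo, Hormann and Sidon \cite{CHS}, and requires nodes that are well-spaced in the sense of \cite{BDHS}.

Splines need no such hypothesis. By Shadrin's solution of de Boor's conjecture \cite{SHADRIN}, the complete spline interpolant $s$ of degree $2k-1$ satisfies $\|s^{(k)}\|_p\le C\|f^{(k)}\|_p$ with $C$ independent of the nodes. It is natural to ask whether the $n+1$ weights in \eqref{bary} can be chosen to do the same.

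Our starting point is the article \cite{M} by Mascarenhas. To account for rounded Chebyshev points, he studied Salzer's weights $\frac12,-1,1,\dots,\pm\frac12$ at arbitrary nodes. He rewrote the denominator as a sum of terms of one sign. From this he deduced backward stability and a bound on the rounding errors in terms of the data and their first divided differences, with no mesh ratio in either. To control derivatives we need more than the sign of the denominator: we need it to be as large as its largest term $1/|\ell_i|$. We achieve this by rotating the coefficients $c_i$ in the complex plane, according to a coloring with three colors. The numerator of the error is, up to harmless terms, a commutator of the kind studied by Calder\'on, and can be bounded without regard to the nodes.

Section \ref{secColor} defines the new weights and states our main result: for $k=d+1$ and $1<p<\infty$ they give $\|r^{(k)}\|_p\le C\|f^{(k)}\|_p$ for all nodes. Section \ref{secReal} is about real weights. It shows that \eqref{conj} holds for all nodes, and that neither the complex weights nor the restriction $p<\infty$ can be removed from the main result. Section \ref{secEnd} concludes, and the proofs are in the appendix.

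\section{The stability of the formula with colored weights}\label{secColor}

An example shows what must be repaired. Berrut's interpolant of $f(t)=t^2-\delta^2$ at the nodes $-1,-\delta,\delta,1$ is
\[
r(t)=(1+\delta)\,\frac{t^2-\delta^2}{t^2+\delta}.
\]
For small $\delta$ it climbs from $0$ to about $1/2$ between $t=\delta$ and $t=\sqrt\delta$, where $f$ is almost flat. The cause is that the weights of the two close nodes add up to zero. We want a cluster of nodes to keep a total weight of order one, and we want this for clusters inside clusters too.

From now on $d\ge0$, $k:=d+1$, $n\ge k$ and $N:=n-d$. We define the lengths
\[
H_i:=x_{i+k}-x_i\quad\text{for }0\le i<N,\qquad H_{-1}:=H_N:=\infty .
\]
To allow for rounding, let $\tilde H_i$ be any numbers with $0.99H_i\le\tilde H_i\le1.01H_i$. We give each index $i=-1,\dots,N$ a {\it color}
\[
u_i\in\{e^{-\ii\pi/6},\ 1,\ e^{\ii\pi/6}\}
\]
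as follows. First, $-1$ and $N$ get different colors. Then we visit the other indices in order of nonincreasing $\tilde H_i$. Each gets the color that differs from those of its nearest colored neighbors on the left and on the right. This is the familiar three-coloring of a triangulated polygon. At every stage consecutive colored indices have different colors, and therefore
\begin{equation}\label{color}
\text{for every $\tau>0$, consecutive elements of $\{i:\tilde H_i\ge\tau\}$ have different colors.}
\end{equation}

We now take $c_i:=(-1)^i(u_{i-1}+u_i)$ in \eqref{blend}. Partial fractions turn \eqref{blend} into \eqref{bary}, with the {\it colored weights}
\begin{equation}\label{weights}
w_j:=(-1)^{d-j}\sum_{i=\max(0,j-d)}^{\min(j,N)}\frac{u_{i-1}+u_i}{|\ell_i'(x_j)|}.
\end{equation}
They depend only on the nodes and on $d$, and they are nonzero because $\re(u_{i-1}+u_i)\ge\sqrt3$. Taking $u_i=1$ for all $i$ instead would give the Floater--Hormann interpolant. In the example above, where $d=0$ and $\delta$ is small, the colored weights of the close nodes add up to $u_2-u_0$, which is not zero by \eqref{color}.

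\subsection{Formal results regarding the colored weights}

Functions may be complex valued, and $\|\cdot\|_p$ is the norm of $L^p[a,b]$. We measure the local mesh size by
\[
\rho(t):=\text{the distance from $t$ to its $(k+1)$-th nearest node},
\]
so that $0<\rho\le kh$ in $[a,b]$. We measure the data by their divided differences:
\[
|f|_{k,p}:=\Big(\sum_{i=0}^{N-1}H_i\,\big|f[x_i,\dots,x_{i+k}]\big|^p\Big)^{1/p},\qquad
|f|_{k,\infty}:=\max_i\big|f[x_i,\dots,x_{i+k}]\big|.
\]
When $f\in C^k[a,b]$, we let $\omega$ be the modulus of continuity of $f^{(k)}$ and define
\[
W(t):=\|f^{(k)}\|_\infty+\int_{\rho(t)}^{b-a}\frac{\omega(s)}{s}\,ds .
\]
In particular, $W\le\|f^{(k)}\|_\infty+(b-a)\|f^{(k+1)}\|_\infty$ for $f\in C^{k+1}[a,b]$.

\begin{thm}\label{thmMain}
Let $d\ge0$, $k=d+1$ and $1<p<\infty$. There is a constant $C$, depending only on $d$ and $p$, with the following property. For all $n\ge k$ and all nodes $a=x_0<\dots<x_n=b$, the interpolant $r$ with the colored weights has no real poles, reproduces the polynomials of degree at most $d$ and satisfies
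\begin{equation}\label{mainData}
\|r^{(k)}\|_{L^p(\RR)}\le C\,|f|_{k,p}
\end{equation}
for all data. If $f\in W^k_p[a,b]$ and $0\le l\le k$ then
\begin{equation}\label{mainLp}
\|r^{(k)}\|_{L^p(\RR)}\le C\|f^{(k)}\|_p\qquad\text{and}\qquad
\big\|\rho^{\,l-k}(f-r)^{(l)}\big\|_p\le C\|f^{(k)}\|_p .
\end{equation}
If $f\in C^k[a,b]$, $0\le l\le k$ and $t\in[a,b]$ then
\begin{equation}\label{mainSup}
|(f-r)^{(l)}(t)|\le C\rho(t)^{k-l}\,W(t).
\end{equation}
\end{thm}

In \eqref{mainLp} we may take for $f$ any function in $W^k_p$ with the given values. Thus $r$ is, up to the factor $C$, the smoothest of all interpolants, and the same weights serve for every $p\in(1,\infty)$. For real data, $\re r$ is a real rational interpolant of degree at most $2n$ that obeys the same bounds.

The theorem also shows that no method can use the same samples much better on the class $\|f^{(k)}\|_p\le1$, whichever seminorm $\mathcal N$ measures the error. Indeed, for $f$ in this class the functions $\pm(f-r)/C$ are in the class and vanish at the nodes. Any method, linear or not, gives the same answer for both. Its error is therefore at least $\mathcal N(f-r)/C$ for one of them.

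The next theorem shows that the backward stability found in \cite{M} holds for the colored weights of every order. (Camargo \cite{CAMARGO} studies this question for the Floater--Hormann interpolants.) We use the standard model of floating point arithmetic \cite{HIGHAM}, without overflow or underflow. Each real or complex operation, and each stored color, has relative error at most $\epsilon$. As in \cite{M}, a computed sum of at most $n+2$ terms is the exact sum of terms with relative perturbations at most $\sigma_n\epsilon$. Pairwise summation gives $\sigma_n=O(\log(n+2))$.

\begin{thm}\label{thmBack}
There are absolute constants $c_0,C_0>0$ such that the following holds when $(k+\sigma_n)\epsilon\le c_0$. For floating point nodes, data and real $t$, we can compute the colored weights and evaluate \eqref{bary} so that the result is the exact value at $t$ of the interpolant of data $\tilde f_j$ with
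\[
|\tilde f_j-f_j|\le C_0(k+\sigma_n)\,\epsilon\,|f_j| .
\]
Once the colors and weights are known, each evaluation takes $O(nk)$ operations.
\end{thm}

\section{What real weights can and cannot do}\label{secReal}

\subsection{The derivatives of the Floater--Hormann interpolants}

Without colors the denominator can be much smaller than its largest term. For $d\ge1$, however, this happens only inside a long gap and away from the nodes, and the loss is at most of order $h/\rho$. Such a loss is harmless for the derivatives of order up to $d$.

\begin{thm}\label{thmFH}
Let $d\ge1$, $k=d+1$ and $1<p<\infty$, and let $r$ be the Floater--Hormann interpolant at arbitrary nodes $a=x_0<\dots<x_n=b$, $n\ge k$. For $0\le l\le d$,
\begin{align*}
\|(f-r)^{(l)}\|_p&\le Ch^{k-l}\|f^{(k)}\|_p&&\text{if }f\in W^k_p[a,b],\\
|(f-r)^{(l)}(t)|&\le Ch^{k-l}\,W(t)&&\text{if }f\in C^k[a,b]\text{ and }t\in[a,b],
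\end{align*}
where $C$ depends only on $d$ and $p$. In particular, \eqref{conj} holds for all $f\in C^{d+2}[a,b]$ and all nodes. Both bounds also hold for $l=k$ with $C$ replaced by $C\beta$, where $\beta\ge1$ is the largest ratio of the lengths of two adjacent gaps.
\end{thm}

\subsection{The limits of the barycentric formula}

One could hope that better real weights would remove the factor $\beta$. The obstacle is parity. A cluster of $k+1$ nodes carries one divided difference of order $k$, and so it calls for exactly one nearby pole. Real weights can only supply poles there in conjugate pairs.

For given nodes and nonzero weights, let $K_p\in[0,\infty]$ be the least constant such that \eqref{bary} satisfies $\|r^{(k)}\|_p\le K_p|f|_{k,p}$ for all data.

\begin{thm}\label{thmLimits}
Let $k\ge1$.
\begin{itemize}
\item[(a)] If $1<p<\infty$, $0<\delta\le1/(2k)$ and the nodes are $-1,0,\delta,2\delta,\dots,k\delta,1$, then all real nonzero weights have $K_p\ge c\,\delta^{-(p-1)/p^2}$, where $c>0$ depends only on $k$ and $p$.
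\item[(b)] For $n+1$ equally spaced nodes, $n\ge k$, all complex nonzero weights have $K_\infty\ge c\ln n$, where $c>0$ depends only on $k$.
\end{itemize}
\end{thm}

At equally spaced nodes $W\le(1+2\ln2n)\|f^{(k)}\|_\infty$, so the growth allowed by \eqref{mainSup} is of the same order as the lower bound in (b).

\section{Conclusions and future work}\label{secEnd}

With explicit complex weights, the barycentric formula is a projection of $W^k_p$, $1<p<\infty$, that is bounded independently of the nodes, and it can be evaluated in a backward stable way. Real weights cannot match this bound. The Floater--Hormann weights with $d\ge1$ nevertheless give the expected rates for the derivatives of order up to $d$ at all nodes. Our results are theoretical. We have not run experiments or tracked how the constants grow with $d$, and both would matter in practice. We also leave open how far the degree $2n$ of the real interpolant $\re r$ can be lowered.

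\appendix
\section{Proofs}

\subsection{Notation and conventions}

The letters $C$ and $c$ denote positive constants that depend only on $d$, and on $p$ when $p$ is involved. We treat two cases together: the {\it colored case}, and the {\it plain case} $u_i\equiv1$ of Floater and Hormann. In both we put
\[
\alpha_i:=(-1)^iu_i,\qquad\text{so that}\qquad|\alpha_i|=1\quad\text{and}\quad c_i=\alpha_i-\alpha_{i-1}.
\]
We call $\{x_i,\dots,x_{i+d}\}$ the $i$-th {\it window}, and we set $1/\ell_i:=0$ unless $0\le i\le N$.

The point $t$ is real and is not a node. We define $j$ by $x_j<t<x_{j+1}$, with $x_{-1}=-\infty$ and $x_{n+1}=\infty$, and we put $m:=j-d$ and $\rho:=\rho(t)$. The windows with $i\le m-k$ or $i\ge j+1+k$ are {\it far}. They lie in $(-\infty,t-\rho]$ and $[t+\rho,\infty)$, respectively. The other windows, fewer than $3k$, are {\it central}.

Some window consists of $k$ nodes nearest to $t$, and we denote its polynomial $\ell_i$ by $\Omega$. The roots of $\Omega$ are within $\rho$ of $t$, and the other nodes are at distance at least $\rho$. We write
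\[
\lambda_i:=1/|\ell_i(t)|,\qquad\Lambda:=\max_i\lambda_i=1/|\Omega(t)|,\qquad S:=\sum_{m<i\le j}\lambda_i .
\]
For $0\le i<N$ we have
\begin{equation}\label{ratio}
\lambda_{i+1}/\lambda_i=|t-x_i|/|t-x_{i+k}|,
\end{equation}
which is at least $1$ exactly when $t\ge(x_i+x_{i+k})/2$. Hence the sequence $\lambda_i$ is unimodal. It is nondecreasing up to $i=m$ and nonincreasing from $i=j+1$ on.

We extend $f$ to $\RR$ by its Taylor polynomials of degree $d$ at $a$ and $b$, so that $\varphi:=f^{(k)}$ vanishes outside $[a,b]$. We let $M(t)$ be the supremum of the means of $|\varphi|$ over the closed intervals that contain $t$. The maximal theorem \cite{STEIN} gives $\|M\|_{L^p(\RR)}\le C\|\varphi\|_p$. Finally, $T$ is the Taylor polynomial of degree $d$ of $f$ at $t$, and $g:=f-T$. The integral form of the remainder gives
\begin{equation}\label{taylor}
|g^{(l)}(s)|\le|s-t|^{k-l}M(t)\qquad\text{for }0\le l\le d .
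\end{equation}

We use two facts about splines. First, the normalized B-splines $B_i\ge0$ of order $k$ are supported in $[x_i,x_{i+k}]$ and satisfy $\sum_iB_i\le1$ and
\begin{equation}\label{peano}
H_i\,G[x_i,\dots,x_{i+k}]=\frac1{d!}\int B_i\,G^{(k)}
\end{equation}
for $G\in W^k_1$. With $E_i:=G[x_i,\dots,x_{i+d}]$, the left side is $E_{i+1}-E_i$. Summation by parts then gives
\begin{equation}\label{abel}
\sum_{i=I}^Jc_iE_i=\alpha_JE_J-\alpha_{I-1}E_I-\frac1{d!}\int v\,G^{(k)},\qquad v:=\sum_{i=I}^{J-1}\alpha_iB_i,\quad|v|\le1 .
\end{equation}
Applying this on each side of $t$, with $Z:=\{s\in[a,b]:|s-t|\ge\rho\}$, we obtain
\begin{equation}\label{far}
\Big|\sum_{i\ \mathrm{far}}c_i\,G[x_i,\dots,x_{i+d}]\Big|\le4\sup_Z|G^{(d)}|+\int_Z|G^{(k)}| .
\end{equation}
Second, de Boor's trace theorem \cite{BOOR} (see also \cite{SHV}) says that, for all nodes and data,
\begin{equation}\label{trace}
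c\,|f|_{k,p}\le\inf\big\{\|G^{(k)}\|_p:\ G\in W^k_p[a,b],\ G(x_i)=f_i\text{ for all }i\big\}\le C\,|f|_{k,p}.
\end{equation}

\subsection{An overview of the proofs}

Since $f(t)-P_i(t)=\ell_i(t)f[x_i,\dots,x_{i+d},t]$, the error is $f-r=A/D$, as in \cite{FH}, where
\begin{equation}\label{AD}
A(t):=\sum_{i=0}^Nc_i\,f[x_i,\dots,x_{i+d},t],\qquad
D:=\sum_{i=0}^N\frac{c_i}{\ell_i}=\sum_{i=-1}^N\alpha_i\mu_i
\end{equation}
and $\mu_i:=1/\ell_i-1/\ell_{i+1}$. Explicitly,
\begin{equation}\label{mu}
\mu_{-1}=-\frac1{\ell_0},\qquad\mu_N=\frac1{\ell_N},\qquad
\mu_i(t)=-\frac{H_i}{\ell_i(t)(t-x_{i+k})}\quad\text{for }0\le i<N .
\end{equation}
The first lemma is the only place where the coloring is used.

\begin{lem}\label{lemDen}
In the colored case, $\Lambda\le32|D(t)|$ and $\sum_i|\mu_i(t)|\le132|D(t)|$.
\end{lem}

Equation \eqref{abel} with $G(s)=f[s,t]$ writes $A$ as two boundary terms and an integral, in which the nodes appear only through the bounded function $v$. This integral is a commutator of the type introduced by Calder\'on \cite{CALDERON} and, for higher orders, by Baj\v sanski and Coifman \cite{BC}. The next lemma belongs to their theory. To cover the exponents we need, we prove it by the standard method of harmonic extension (compare \cite{LS}).

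\begin{lem}\label{lemComm}
Let $k\ge1$, $1<p<\infty$ and $f\in C_c^\infty(\RR)$, and let $v$ be bounded and measurable with compact support. Then $\Gamma(t):=\int v(s)\,\partial_s^kf[s,t]\,ds$ satisfies
\[
\|\Gamma\|_{L^p(\RR)}\le C\,\sup|v|\ \|f^{(k)}\|_{L^p(\RR)} .
\]
\end{lem}

\begin{lem}\label{lemNum}
In both cases, $\|A\|_{L^p(\RR)}\le C\|\varphi\|_p$ for $1<p<\infty$. If $f\in C^k[a,b]$ and $a<t<b$ then $|A(t)|\le CW(t)$.
\end{lem}

To reach the derivatives we move to the complex plane. As \eqref{blend} reproduces $T$, the difference $r-T$ is the interpolant of $g$. Thus
\[
r-T=\frac QD,\qquad Q:=\sum_{i=0}^Nc_iQ_i,
\]
where $\ell_iQ_i$ is the polynomial of degree at most $d$ that interpolates $g$ in the $i$-th window. The functions $\Omega D$ and $\Omega Q$ are analytic for $|z-t|<\rho$.

\begin{lem}\label{lemUpper}
In both cases, for $|z-t|\le\rho/2$,
\[
|\Omega(z)D(z)|\le C\qquad\text{and}\qquad|\Omega(z)Q(z)|\le C\rho^k\big(M(t)+|A(t)|\big).
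\]
\end{lem}

\begin{lem}\label{lemLower}
In the colored case put $\gamma:=1$. In the plain case assume that $d\ge1$ and $a<t<b$, and put $\gamma:=\max\{1,(x_{j+1}-x_j)/\rho\}$. Then $|\Omega(z)D(z)|\ge c/\gamma$ for $|z-t|\le c\rho$.
\end{lem}

Under the hypotheses of Lemma \ref{lemLower}, the last two lemmas bound $r-T$ in a disk of radius $c\rho$. Cauchy's inequalities then give the key estimate
\begin{equation}\label{key}
|(r-T)^{(l)}(t)|\le C\gamma\,\rho^{k-l}\big(M(t)+|A(t)|\big)\qquad\text{for }0\le l\le k .
\end{equation}
Its left side is $|(f-r)^{(l)}(t)|$ for $l\le d$, and $|r^{(k)}(t)|$ for $l=k$.

\subsection{Proof of Theorem \ref{thmMain}}

By Lemma \ref{lemDen}, $D$ has no real zeros, and the nodes are not poles of $r$ because $w_j\ne0$. Polynomials of degree at most $d$ are reproduced by \eqref{blend}.

We use \eqref{key} with $\gamma=1$. Taking $L^p$ norms and applying Lemma \ref{lemNum} and the maximal theorem, we obtain \eqref{mainLp}. For $l=k$ we also use $|(f-r)^{(k)}|\le|\varphi|+|r^{(k)}|$. The first bound in \eqref{mainLp} and \eqref{trace} give \eqref{mainData}.

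If $f\in C^k[a,b]$ then $M(t)+|A(t)|\le CW(t)$ by Lemma \ref{lemNum}. This proves \eqref{mainSup} between the nodes, and continuity extends it to the nodes. \qed

\subsection{Proof of Theorem \ref{thmBack}}

Put $\eta:=(k+\sigma_n)\epsilon$. All the implied constants in this proof are absolute. We color the indices using the computed lengths as $\tilde H_i$, which is allowed when $c_0\le0.01$.

Each term of \eqref{weights} is computed with relative error $O(k\epsilon)$, and the moduli of these terms add up to at most $2|w_j|/\sqrt3$. Hence the computed weights are $w_j(1+O(\eta))$.

At a node we return the given value. Elsewhere we evaluate the numerator of \eqref{bary} as written and obtain $\sum_jw_jf_j(1+\eta_j)/(t-x_j)$ with $\eta_j=O(\eta)$. We evaluate the denominator as $\sum\alpha_i\mu_i$, using \eqref{mu}. Each term has relative error $O(k\epsilon)$, so by Lemma \ref{lemDen} the result is $D(t)(1+O(\eta))$. For small $c_0$, this factor and the error of the final division can be absorbed into the factors $1+\eta_j$. \qed

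\subsection{Proof of Theorem \ref{thmFH}}

In $[a,b]$ we have $\gamma\rho\le\max\{\rho,h\}\le kh$, and so $\gamma\rho^{k-l}\le(kh)^{k-l}$ for $l\le d$. Both bounds now follow from \eqref{key} as in the proof of Theorem \ref{thmMain}.

The two nodes nearest to $t$ bound a gap of length at most $2\rho$, which is $(x_j,x_{j+1})$ or is adjacent to it. Thus $\gamma\le2\beta$, and \eqref{key} gives the case $l=k$. \qed

\subsection{Proof of Theorem \ref{thmLimits}}

We may assume that $K:=K_p$ is finite. By \eqref{peano} and H\"older's inequality, $K\ge c$.

(a) Here $n=k+2$. There are three divided differences $\Delta_i:=f[x_i,\dots,x_{i+k}]$, with $H_1=k\delta$ and $H_0,H_2\in[1/2,2]$. The polynomial
\[
q(t):=\prod_i(t-x_i)\sum_i\frac{w_i}{t-x_i}
\]
is real, has degree at most $n$ and does not vanish at the nodes. The interpolants \eqref{bary} are exactly the functions $P/q$ with $\deg P\le n$, each being the interpolant of its own values. Since $1/q$ is one of them and $K<\infty$, $q$ has no root in $[-1,1]$. Let $R$ be the minimum of $1$ and the moduli of the roots of $q$.

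We claim that
\begin{equation}\label{pole}
R\le CK^p\delta .
\end{equation}
This is clear if $R<2k\delta$. Otherwise, take data with $\Delta_1=1$ and $\Delta_0=\Delta_2=0$. Then $|r^{(k)}|\ge k!$ somewhere in $[0,k\delta]\subset[-R/2,R/2]$. In the latter interval $|q|$ varies by a factor of at most $3^n$, and $q^{k+1}r^{(k)}$ is a polynomial of degree at most $n(k+1)$. Scaling and the equivalence of norms on these polynomials give
\[
k!\le CR^{-1/p}\|r^{(k)}\|_p\le CR^{-1/p}K(k\delta)^{1/p},
\]
which is \eqref{pole}.

If $R\ge1/2$ then \eqref{pole} gives $K\ge c\delta^{-1/p}$, which is more than we need. Otherwise $q$ has two distinct roots $\zeta$ and $\bar\zeta$ of modulus $R$. All linear combinations of $1/(t-\zeta)$ and $1/(t-\bar\zeta)$ are interpolants, and we choose a nonzero one, $r$, with $\Delta_1=0$. Let $y:=|\operatorname{Im}\zeta|$. The interval of radius $y$ about $\re\zeta$ lies in $[-1,1]$. Scaling and the equivalence of norms on the span of $(s\pm\ii)^{-k-1}$ give
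\[
\|r^{(k)}\|_1\le Cy^{1-1/p}\|r^{(k)}\|_p .
\]
By \eqref{peano}, $|\Delta_0|+|\Delta_2|\le C\|r^{(k)}\|_1$. Therefore
\[
0<\|r^{(k)}\|_p\le K|r|_{k,p}\le CKR^{1-1/p}\|r^{(k)}\|_p .
\]
Together with \eqref{pole} this yields $1\le CK^p\delta^{1-1/p}$, as claimed.

(b) Choose $j$ with $|w_j|$ minimal, and take $f_j=0$ and $|f_i|=h^k$ for $i\ne j$. Then $|f|_{k,\infty}\le2^k/k!$ and, for suitable arguments of the $f_i$,
\[
r'(x_j)=\sum_{i\ne j}\frac{w_if_i}{w_j(x_j-x_i)}\ge h^{k-1}\sum_{i\ne j}\frac1{|i-j|}\ge h^{k-1}\ln n .
\]
On the other hand, if the $i$-th window contains $x_j$ then
\[
|r'(x_j)|=\big|P_i'(x_j)+\ell_i'(x_j)\,r[x_i,\dots,x_{i+d},x_j]\big|\le Ch^{k-1}\big(1+\|r^{(k)}\|_\infty\big).
\]
Hence $\ln n\le C(1+K)\le CK$. \qed

\subsection{Proofs of the lemmas}

{\bf Proof of Lemma \ref{lemDen}.}
The sign of $\ell_i(t)$ is $+1$ for $i\le m$, $(-1)^{i-m}$ for $m<i\le j$ and $(-1)^k$ for $i>j$. Summing by parts in the first and the last range, we get
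\begin{equation}\label{split}
(-1)^mD(t)=L+\sum_{m<i\le j}(u_{i-1}+u_i)\lambda_i+R,
\end{equation}
where the middle sum is restricted to $0\le i\le N$ and
\[
L:=\sum_{i=-1}^{m-1}\big(u_m-(-1)^{m-i}u_i\big)(\lambda_{i+1}-\lambda_i),\qquad
R:=\sum_{i=j+1}^{N}\big(u_j-(-1)^{i-j}u_i\big)(\lambda_i-\lambda_{i+1}).
\]
This is the complex counterpart of the decompositions in \cite{FH} and \cite{M}. The differences of the $\lambda_i$ in $L$ and in $R$ are nonnegative, and they add up to $\lambda_m$ and $\lambda_{j+1}$, respectively.

The reflection $t\mapsto-t$ preserves \eqref{color} and exchanges the two sides, so we may assume that $\lambda_m\ge\lambda_{j+1}$. If $m<0$ then both numbers vanish, $L=R=0$ and $|D(t)|\ge S\ge\Lambda$.

Let $m\ge0$. Any two colors satisfy $\re(\bar uu')\ge1/2$. After multiplication by $\bar u_m$, the middle sum in \eqref{split} therefore has real part at least $S$. If $d=0$ then $m=j$ and $\re(\bar u_mR)\ge0$. If $d\ge1$ then $\lambda_{j+1}\le\lambda_j\le S$ by unimodality, and $\re(\bar u_mR)\ge-\lambda_{j+1}/2\ge-S/2$. Every term of $\bar u_mL$ has nonnegative real part, and different colors satisfy $\re(\bar uu')\le\sqrt3/2$. With $\nu_i:=\lambda_{i+1}-\lambda_i$, we conclude that
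\begin{equation}\label{lower}
|D(t)|\ge\frac S2+\Big(1-\frac{\sqrt3}2\Big)V,\qquad V:=\sum_{-1\le i<m,\ u_i\ne u_m}\nu_i .
\end{equation}

If $\Lambda\le S$ then \eqref{lower} gives the first bound. Otherwise $\Lambda=\lambda_m$, and it suffices to show that $V\ge0.24\lambda_m$, because $0.24(1-\sqrt3/2)>1/32$. Put $\delta:=t-x_m$. Then $H_m\ge2\delta$. This is trivial if $m=N$, and otherwise it follows from $\lambda_{m+1}\le\lambda_m$ and \eqref{ratio}. Equation \eqref{ratio} also gives
\[
\nu_i=H_i\theta_i\quad\text{for }0\le i<m,\qquad\text{where }\ \theta_i:=\frac{\lambda_{i+1}}{t-x_i}\ \text{ is positive and increasing in }i .
\]
Let $s\ge-1$ be the largest index below $m$ with $\tilde H_s\ge\tilde H_m$. By \eqref{color}, $u_s\ne u_m$. There are two cases.

{\it Case 1: $\lambda_{s+1}>\lambda_m/2$.} If $s=-1$ then $V\ge\nu_{-1}=\lambda_0>\lambda_m/2$. If $s\ge0$, comparing $\ell_{s+1}(t)$ and $\ell_m(t)$ factor by factor shows that $t-x_{s+k}\le t-x_{s+1}<2\delta$. Since $H_s\ge\frac{99}{101}H_m\ge1.96\delta$,
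\[
V\ge\nu_s=\lambda_{s+1}\frac{H_s}{H_s+t-x_{s+k}}\ge\frac{\lambda_m}2\cdot\frac{1.96}{3.96}>0.24\lambda_m .
\]

{\it Case 2: $\lambda_{s+1}\le\lambda_m/2$.} Fix $I$ with $s<I<m$ and $\tau$ with $0<\tau<\tilde H_m$. The set $\{i\in[I,m]:\tilde H_i\ge\tau\}$ ends with $m$. By \eqref{color}, each of its other elements of color $u_m$ is followed by an element of another color, which cannot be $m$. Hence, among the $i\in[I,m)$ with $\tilde H_i\ge\tau$, at most half have color $u_m$. All $i\in[I,m)$ have $\tilde H_i<\tilde H_m$, so integration in $\tau$ gives
\[
\sum_{I\le i<m,\ u_i=u_m}\tilde H_i\ \le\sum_{I\le i<m,\ u_i\ne u_m}\tilde H_i .
\]
On $s<i<m$ the sequence $\theta_i$ is a nonnegative combination of the indicators of the sets $[I,m)$. The same inequality therefore holds with $I=s+1$ and $\tilde H_i\theta_i$ in place of $\tilde H_i$. It follows that
\[
V\ge\frac{99}{200}\sum_{s<i<m}\nu_i=\frac{99}{200}(\lambda_m-\lambda_{s+1})>0.24\lambda_m .
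\]

This proves the first bound. We have also seen that $S\le2|D(t)|$ in all cases. The $|\mu_i(t)|$ with $i<m$ add up to $\lambda_m$, those with $i>j$ add up to $\lambda_{j+1}$, and the others are at most $\lambda_i+\lambda_{i+1}$. Thus $\sum|\mu_i(t)|\le4\Lambda+2S\le132|D(t)|$. \qed

{\bf Proof of Lemma \ref{lemComm}.}
By mollification and Fatou's lemma we may assume that $v\in C_c^\infty$, and by scaling that $|v|\le1$. Let $\Pi_\pm$ be the projections on the positive and negative frequencies. They are bounded in $L^p$, and we write $\psi_\pm:=\Pi_\pm\psi$. Let $\mathcal H=-\ii(\Pi_+-\Pi_-)$ be the Hilbert transform and $\tau:=v^{(k)}$. Integration by parts gives
\[
(-1)^k\Gamma=\pi\big(f\,\mathcal H\tau-\mathcal H(f\tau)\big)=2\pi\ii\big(\Pi_+(f\tau_-)-\Pi_-(f\tau_+)\big).
\]
Complex conjugation reduces the second term to the first. By duality, it is then enough to bound
\[
X:=\int\Pi_+(f\tau_-)\,\psi=\int f\,\tau_-\,\psi_-
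\]
for Schwartz functions $\psi$ of norm $1$ in $L^{p'}(\RR)$, where $1/p+1/p'=1$.

Let $\Phi$, $\Theta$ and $\Psi$ be the Poisson extensions of $f^{(k)}$, $\tau_-$ and $\psi_-$ to the half plane $y>0$. On the Fourier side, $X$ is an integral over the frequencies $\eta,\zeta<0$ of $\tau$ and $\psi$, and $f$ has the frequency $\xi=|\eta|+|\zeta|$. The three Poisson multipliers have product $e^{-2y\xi}$, and $\int_0^\infty y^k\xi^{k+1}e^{-2y\xi}\,dy=k!/2^{k+1}$. Therefore
\[
|X|=\frac{2^{k+1}}{k!}\,\Big|\iint U\,Y\,\frac{dx\,dy}y\Big|,\qquad U:=y\,(\partial_x\Phi)\,\Psi,\quad Y:=y^k\Theta .
\]
Theorem 1 of Coifman, Meyer and Stein \cite{CMS} bounds $\iint|UY|\,dx\,dy/y$ by a constant times
\[
\sup_I\Big(\frac1{|I|}\iint_{I\times(0,|I|)}|Y|^2\,\frac{dx\,dy}y\Big)^{1/2}\
\int_\RR\Big(\iint_{|x-s|<y}|U|^2\,\frac{dx\,dy}{y^2}\Big)^{1/2}ds,
\]
where $I$ runs over the bounded intervals.

In the second factor, the integrand is at most the area integral of $f^{(k)}$ times the nontangential maximal function of $\psi_-$. These operators are bounded in $L^p$ and $L^{p'}$ \cite{STEIN}, so this factor is at most $C\|f^{(k)}\|_{L^p(\RR)}$.

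For the first factor, note that $Y$ is a constant multiple of $y^k\int v(s)(x-\ii y-s)^{-k-1}\,ds$. Split $v$ into its parts inside and outside the concentric interval $3I$. By Plancherel's theorem, the inner part contributes at most $C|I|$ to the double integral. The outer part gives a function bounded by $C(y/|I|)^k$ in $I\times(0,|I|)$, and also contributes at most $C|I|$. The first factor is thus at most $C$. \qed

We prove Lemma \ref{lemUpper} next, because Lemma \ref{lemNum} uses one of its steps.

\medskip
{\bf Proof of Lemma \ref{lemUpper}.}
Let $|z-t|\le\rho/2$. A root $y$ of $\Omega$ has $|z-y|\le3\rho/2$, and any other node $y$ has $|z-y|\ge|t-y|/2\ge\rho/2$. After cancelling common factors we find, for any set $\mathcal Y$ of at most $k$ nodes,
\begin{equation}\label{cancel}
\frac{|\Omega(z)|}{\prod_{y\in\mathcal Y}|z-y|}\le\frac{C\rho^k}{\prod_{y\in\mathcal Y}\max\{\rho,|t-y|\}} .
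\end{equation}
In particular, $|\Omega(z)|\le C\rho^k$ and $|\Omega(z)/\ell_i(z)|\le C$. This bounds the central terms of $\Omega D$. Moreover, $1/\ell_i(z)$ is the divided difference of $G(s)=1/(z-s)$ in the $i$-th window. By \eqref{far}, the sum of the far terms of $D(z)$ has modulus at most $C\rho^{-k}$. Hence $|\Omega D|\le C$.

Now list the nodes of the $i$-th window as $y_1,\dots,y_k$, in order of nondecreasing distance from $t$. Newton's formula and \eqref{taylor} give
\[
Q_i(z)=\sum_{l=1}^k\frac{g[y_1,\dots,y_l]}{(z-y_l)\cdots(z-y_k)},\qquad
\big|g[y_1,\dots,y_l]\big|\le|t-y_l|^{k-l+1}M(t).
\]
The $l$-th denominator has $k-l+1$ factors, so \eqref{cancel} gives $|\Omega(z)Q_i(z)|\le C\rho^kM(t)$. Taking $z=t$, and using $g(t)=0$ and $\deg T\le d$, we also obtain for every window
\begin{equation}\label{single}
Q_i(t)=-f[x_i,\dots,x_{i+d},t]\qquad\text{and}\qquad|Q_i(t)|\le kM(t).
\end{equation}
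Consequently,
\[
Q(z)=-A(t)+\sum_{i=0}^Nc_i\big(Q_i(z)-Q_i(t)\big),
\]
and the central terms of this sum, multiplied by $\Omega(z)$, are bounded by $C\rho^kM(t)$.

By partial fractions, $Q_i(z)-Q_i(t)$ is the divided difference in the $i$-th window of
\[
G(s):=g(s)\kappa(s),\qquad\kappa(s):=\frac1{z-s}-\frac1{t-s}=\frac{t-z}{(z-s)(t-s)} .
\]
For $|s-t|\ge\rho$ and $l\le k$ we have $|\kappa^{(l)}(s)|\le C\rho|s-t|^{-2-l}$. Leibniz's rule and \eqref{taylor} give
\[
|G^{(d)}(s)|\le CM(t),\qquad|G^{(k)}(s)|\le C\rho\,\frac{M(t)+|\varphi(s)|}{|s-t|^2}.
\]
Splitting $|s-t|\ge\rho$ into dyadic pieces shows that the last function has integral at most $CM(t)$. By \eqref{far}, the sum of the far terms has modulus at most $CM(t)$, and the second bound follows. \qed

{\bf Proof of Lemma \ref{lemNum}.}
For fixed $t$, $A(t)$ is a bounded linear functional of $\varphi\in L^p[a,b]$. By density and Fatou's lemma we may assume that $\varphi\in C_c^\infty(a,b)$, so that $f$ is smooth in $\RR$. We apply \eqref{abel} with $I=0$, $J=N$ and $G(s)=f[s,t]$. By \eqref{single},
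\[
|A(t)|\le2kM(t)+|\Gamma(t)|,
\]
where $\Gamma$ is defined as in Lemma \ref{lemComm}, with $|v|\le1$ and $v$ supported in $[a,b]$.

Let $\chi\in C_c^\infty$ equal $1$ in $[-1,1]$. For large $R$, replacing $f$ by $\chi(\cdot/R)f$ does not change $\Gamma$ in $[-R,R]$. On each side of $[a,b]$, $f$ is a polynomial of degree at most $d$, so the replacement changes $f^{(k)}$ by $O(R^{1/p-1})$ in $L^p(\RR)$. Applying Lemma \ref{lemComm} and letting $R\to\infty$, we obtain $\|\Gamma\|_{L^p(\RR)}\le C\|\varphi\|_p$. The maximal theorem completes the proof of the first bound.

Now let $f\in C^k[a,b]$ and $a<t<b$. By \eqref{single}, the central terms of $A(t)$ contribute at most $C\|\varphi\|_\infty$. For $s\ne t$ in $[a,b]$ and $l\le k$, the derivatives of $G(s)=f[s,t]$ are
\[
G^{(l)}(s)=\frac{l!}{(t-s)^{l+1}}\Big(f(t)-\sum_{i=0}^l\frac{f^{(i)}(s)}{i!}(t-s)^i\Big).
\]
Taylor's theorem gives $|G^{(d)}(s)|\le\|\varphi\|_\infty$ and $|G^{(k)}(s)|\le\omega(|s-t|)/|s-t|$. By \eqref{far}, the far terms contribute at most $CW(t)$. \qed

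{\bf Proof of Lemma \ref{lemLower}.}
Put $F:=\Omega D$, so that $|F(t)|=|D(t)|/\Lambda$. By Lemma \ref{lemUpper} and Cauchy's inequality, $|F'(z)|\le C/\rho$ for $|z-t|\le\rho/4$. Thus $|F(t)|\ge1/32$ implies $|F(z)|\ge1/64$ for $|z-t|\le c\rho$. By Lemma \ref{lemDen}, this settles the colored case. It also settles the plain case when $|D(t)|\ge\Lambda$.

Consider then the plain case with $|D(t)|<\Lambda$. The identity \eqref{split} holds with $u_i\equiv1$, and all its terms are now nonnegative. In particular $|D(t)|\ge2S$, so the maximum $\Lambda$ is attained at $m$ or at $j+1$. By reflection we may assume that $\Lambda=\lambda_m$. Then $0\le m<N$, and \eqref{ratio} gives $t-x_m\le x_{j+1}-t$.

From $\lambda_m>|D(t)|\ge L\ge2(\lambda_m-\lambda_{m-1})$ we get $\lambda_{m-1}>\lambda_m/2$. Hence $m\ge1$ and, by \eqref{ratio},
\[
\rho\le t-x_{m-1}<2(t-x_j).
\]
As $x_j$ is the node nearest to $t$, every node is at distance more than $\rho/2$ from $t$. Since $d\ge1$, the index $m+1$ occurs in $S$, and
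\[
|F(t)|\ge\frac{2\lambda_{m+1}}{\lambda_m}=\frac{2(t-x_m)}{x_{j+1}-t}\ge\frac{\rho}{x_{j+1}-x_j}\ge\frac1\gamma .
\]

Finally, \eqref{split} holds throughout $(x_j,x_{j+1})$, so it extends to an identity between rational functions. By \eqref{mu}, each of its terms is a constant divided by a product of at most $k+1$ factors $z-x_i$. For $|z-t|\le c\rho$ with $c$ small, each term differs from its value at $t$ by at most half of that value, and likewise $|\Omega(z)|\ge|\Omega(t)|/2$. The terms are nonnegative at $t$, so $|D(z)|\ge|D(t)|/2$. Therefore $|F(z)|\ge1/(4\gamma)$. \qed

\end{document}
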